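# On the global solvability of maximum entropy least-squares spline approximation and the convergence of its Gauss–Seidel iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the weighted least-squares spline whose weights have maximal entropy among those producing a prescribed mean squared error $E$. Amodio, Brugnano and Iavernaro proved that the resulting nonlinear system is solvable, and its Gauss–Seidel iteration locally convergent, when $E$ is sufficiently close to the ordinary least-squares error $E_{\rm uw}$. We show that the system is solvable for all data and every $E\in(0,E_{\rm uw})$, and that the control points and weights converge from every initial guess at which the iteration is defined. The limit solves the system unless $E$ belongs to an explicit finite set, an exception that cannot be removed.

For almost all data and all but finitely many $E$, the convergence is linear and, under a mild condition on the data sites, the entropy maximizer is unique and analytic in $E$. We also give a computable interval, sharp up to a constant factor, on which the iteration started from uniform weights reaches the global maximizer.

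## 1. Introduction

Least-squares splines are a standard tool for fitting curves and surfaces, but a few outliers can spoil the Ordinary Least Squares (OLS) fit. The Maximum Entropy Weighted Least Squares (MEWLS) method addresses this by prescribing a weighted mean squared error $E$ below the OLS value $E_{\rm uw}$ and selecting the weights of largest entropy compatible with it. It was introduced for polynomials in [2], and extended to spline curves in [3] and to bivariate splines in [1].

The problem is nonconvex, and the strongest theoretical result known to us is Theorem 1 of Amodio, Brugnano and Iavernaro [1]. It assumes that the OLS residuals do not all have the same modulus. For an unspecified $\delta>0$, it provides a locally unique branch of solutions of the optimality system on $(E_{\rm uw}-\delta,E_{\rm uw})$, along which the nonlinear Gauss–Seidel iteration converges locally. The experiments in [1], however, reach $E=E_{\rm uw}/1000$, and a nonlocal analysis is left open there.

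Exponential weights also occur in related methods. Osama, Zachariah and Stoica [4] minimize the error under an entropy constraint by block coordinate descent. Freezing the Lagrange multiplier of MEWLS gives tilted risk minimization [5] and, for a constant model, Gaussian mean shift. For the latter, Carreira-Perpiñán [6] determined the local rate, and Yamasaki and Tanaka [7] proved convergence through the Łojasiewicz inequality, following the method of [8].

We use that method too, but it does not settle the present problem. Here the constraint couples the weights and the control points, and the multiplier is recomputed at each step and may tend to infinity. We treat this case by a lexicographic argument on the sorted residuals. Our results improve the theorem of [1] in three ways:

- Solvability and convergence become global, with no hypothesis on the residuals (Theorem 1).
- For almost all data, linear convergence holds on the whole range of $E$, apart from finitely many values. So do uniqueness and analyticity of the maximizer, under a condition on the sites (Theorem 2).
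- Under the hypothesis of [1], the number $\delta$ becomes explicit and the local branch is shown to be the global maximizer (Theorem 3).

Section 2 formulates the problem and collects its basic identities. Section 3 contains the three theorems. Section 4 gives two examples showing their sharpness, and Section 5 draws some conclusions.

## 2. The maximum entropy problem in weighted least-squares spline approximation

Let $Q\in\mathbb R^{m\times s}$ contain the data and $P\in\mathbb R^{n\times s}$ the control points, stored by rows. Let $B\in\mathbb R^{m\times n}$, $m>n$, be the collocation matrix, with rows $b_i$. We assume only that $B$ has rank $n$ and no zero row. The first property is implicit in [1], and the second holds for B-splines because they sum to one. Set

$$r_i(P)=b_iP-Q_i,\qquad e_i(P)=|r_i(P)|^2,\qquad e(P)=(e_1(P),\dots,e_m(P)).$$

We write $\Sigma$ for the probability simplex in $\mathbb R^m$, $\mathbf 1_i$ for its vertices, and $u$ for the uniform distribution. For $w\in\Sigma$, let $W=\operatorname{diag}(w)$ and $\langle X,Y\rangle_w=\sum_iw_i\langle b_iX,b_iY\rangle$, with associated seminorm $\|X\|_w$. Unmarked matrix norms and inner products are those of Frobenius.

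The entropy and the relative entropy are $H(w)=-\sum_i w_i\log w_i$ and $D(v\|w)=\sum_i v_i\log(v_i/w_i)$. We use the standard inequalities

$$\max\Big\{\tfrac12\|v-w\|_1^2,\ \sum_i(\sqrt{v_i}-\sqrt{w_i})^2\Big\}\le D(v\|w)\le\sum_i\frac{(v_i-w_i)^2}{w_i}.\tag{1}$$

Let $P^*$ be the OLS solution and $E_{\rm uw}=u\cdot e(P^*)$. Throughout, $0<E<E_{\rm uw}$. The MEWLS problem is

$$\text{maximize } H(w)\quad\text{over } (P,w)\in\mathbb R^{n\times s}\times\Sigma,\quad\text{subject to } w\cdot e(P)=E.\tag{2}$$

With $Z(P,\mu)=\sum_i\exp(-\mu e_i(P))$, the optimality system derived in [1] reads

$$B^\top W(BP-Q)=0,\tag{3a}$$

$$\sum_i\exp(-\mu e_i(P))\,(e_i(P)-E)=0,\tag{3b}$$

$$w_i=\exp(-\mu e_i(P))/Z(P,\mu),\qquad i=1,\dots,m.\tag{3c}$$

If $(P,w)$ satisfies (3a), possibly with some zero weights, then

$$w\cdot e(P')=w\cdot e(P)+\|P'-P\|_w^2\qquad\text{for all }P'.\tag{4}$$

For positive weights, (3a) has a unique solution $L(w)$. A classical consequence of Cramer's rule and the Cauchy–Binet formula (see [9], and [10] for splines) is that $L(w)$ is a convex combination of the interpolants $B_I^{-1}Q_I$. Here $I$ runs over the sets of $n$ independent rows, and the coefficients are proportional to $\det(B_I)^2\prod_{i\in I}w_i$. Hence all $L(w)$ lie in one compact set $\mathcal K$. By passing to the limit, $\mathcal K$ contains a solution of (3a) for every $w\in\Sigma$.

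To eliminate $\mu$ and $w$, define

$$\Omega=\{P:\min_ie_i(P)<E\},\qquad \Psi(P,\mu)=\mu E+\log Z(P,\mu).$$

The open set $\Omega$ contains every spline that interpolates at least one datum, so it is nonempty.

**Lemma 1.** *Equation (3b) has a real root $\mu$ if and only if $P\in\Omega$. The root $\mu(P)$ is unique, positive, and analytic in $(P,Q,E)$. Let $w(P)$ be given by (3c), and set $h(P)=H(w(P))$ and $T(P)=L(w(P))$. Then, for $P\in\Omega$ and $v\in\Sigma$,*

$$h(P)-H(v)=D(v\|w(P))+\mu(P)\,\big(E-v\cdot e(P)\big),\tag{5}$$

$$\nabla h(P)=2\mu(P)\,B^\top W(P)B\,\big(T(P)-P\big).\tag{6}$$

*Moreover, $T(\Omega)\subset\Omega$.*

*Proof.* Equation (3b) says that the mean of $e(P)$ under the weights (3c) equals $E$. At $\mu=0$ this mean is at least $E_{\rm uw}>E$. If $e(P)$ is constant, there is thus no root, and $P\notin\Omega$. Otherwise the mean has derivative $-\operatorname{Var}_w(e)<0$ with respect to $\mu$, and tends to $\min_ie_i(P)$ as $\mu\to\infty$. Together with the implicit function theorem, this proves the statements on $\mu(P)$.

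Substituting $\log w_i=-\mu e_i-\log Z$ gives $h(P)=\Psi(P,\mu(P))$ and (5). Since $\partial_\mu\Psi=0$ at $\mu(P)$, we have $\nabla h=\nabla_P\Psi=-2\mu B^\top W(BP-Q)$, which is (6). Finally, if $T(P)\ne P$, then (4) gives $w(P)\cdot e(T(P))<E$, so $T(P)\in\Omega$. ∎

Identity (5) is a form of the Pythagorean identity for relative entropy [11]. By Lemma 1, the solutions of (3) correspond to the fixed points of $T$, which are the critical points of $h$.

## 3. The Gauss–Seidel iteration and theoretical results

The iteration of [1] solves (3a), (3b) and (3c) in turn. With each equation solved exactly, it takes the form

$$\mu_k=\mu(P_k),\qquad w^k=w(P_k),\qquad P_{k+1}=L(w^k)=T(P_k).\tag{7}$$

Starting from uniform weights means taking $P_0=P^*$. By Lemma 1, the first step is defined exactly when $P_0\in\Omega$, and all later steps are then defined as well.

We call a solution *nondegenerate* if the Hessian of $\Psi$ in $(P,\mu)$ is nonsingular there. Since $\partial_\mu^2\Psi>0$, taking a Schur complement shows that this is equivalent to the nonsingularity of $\nabla^2h$.

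Let $\rho$ denote the spectral radius of $T'$ at a solution. It is also the spectral radius of the Gauss–Seidel iteration matrix, because $T$ and a full sweep are compositions of the same two maps in opposite orders.

**Lemma 2.** *At any solution of (3), the eigenvalues of $T'$ are real and lie in $[0,\,2\mu\max_ie_i]$. At a nondegenerate solution, $\rho<1$ if and only if $P$ is a local maximizer of $h$.*

*Proof.* Differentiating (6) at a fixed point gives

$$\nabla^2h[X,Y]=2\mu\langle T'X-X,Y\rangle_w .$$

Thus $T'$ is self-adjoint for $\langle\cdot,\cdot\rangle_w$. Put $z_i=\langle r_i,b_iX\rangle$, so that $w\cdot z=0$ by (3a). Then

$$\Psi_{PP}[X,X]=-2\mu\|X\|_w^2+4\mu^2\operatorname{Var}_w(z),\qquad \Psi_{P\mu}[X]=2\mu\operatorname{Cov}_w(z,e),\qquad \Psi_{\mu\mu}=\operatorname{Var}_w(e).$$

The Schur complement formula for $\nabla^2h$ now yields

$$\langle T'X,X\rangle_w=2\mu\left(\operatorname{Var}_w(z)-\frac{\operatorname{Cov}_w(z,e)^2}{\operatorname{Var}_w(e)}\right).$$

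By the Cauchy–Schwarz inequality, this lies between $0$ and $2\mu\max_ie_i\,\|X\|_w^2$. It follows that $\rho<1$ exactly when $\nabla^2h$ is negative definite. ∎

### 3.1. Global solvability and convergence

We first deal with unbounded multipliers. The weights then separate into layers of different orders of magnitude, as in the layered least squares of Vavasis and Ye [12]. In our case the layers depend on the iterate and may change from step to step.

**Lemma 3.** *Let $\mu_k\to+\infty$ be any sequence, and let $P_{k+1}=L(w^k)$ with $w_i^k=\exp(-\mu_ke_i(P_k))/Z(P_k,\mu_k)$. Then $P_k$ converges.*

*Proof.* The sequence is bounded, since $P_k\in\mathcal K$ for $k\ge1$. Call $(P,P')$ a *limit pair* if it is a cluster point of $(P_k,P_{k+1})$. For $X\neq0$, let $S(X)=\{i:b_iX\neq0\}$, which is nonempty. Let $S_0(P,X)$ be the set of indices that minimize $e_i(P)$ over $S(X)$.

Testing the normal equations against $X$ gives

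$$\sum_{i\in S(X)}w_i^k\langle r_i(P_{k+1}),b_iX\rangle=0.$$

Divide by $\sum_{i\in S(X)}w_i^k$ and pass to a subsequence. As $\mu_k\to\infty$, we obtain, for each limit pair and each $X\ne0$, some $v\in\Sigma$ with

$$\operatorname{supp}v\subset S_0(P,X),\qquad\sum_iv_i\langle r_i(P'),b_iX\rangle=0.\tag{8}$$

Let $a_1(P)\le\dots\le a_m(P)$ be the sorted entries of $e(P)$.

*Step 1. Every limit pair has the following properties:*

- *(i) if $a_l(P')=a_l(P)$ for all $l<j$, then $a_j(P')\le a_j(P)$;*
- *(ii) if $a_l(P')=a_l(P)$ for all $l\le j$, then $r_i(P')=r_i(P)$ whenever $e_i(P)\le a_j(P)$.*

We may assume $X=P-P'\neq0$. Let $\alpha$ and $\alpha'$ be the minima over $S(X)$ of $e_i(P)$ and $e_i(P')$. By (8),

$$\alpha=v\cdot e(P)=v\cdot e(P')+\|X\|_v^2>\alpha'.$$

Outside $S(X)$ the residuals of $P$ and $P'$ agree. Hence, with $q=\#\{i:e_i(P)\le\alpha'\}$,

$$a_l(P')=a_l(P)\quad(l\le q),\qquad a_{q+1}(P')=\alpha'<a_{q+1}(P).$$

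This proves (i). Under the hypothesis of (ii) we have $j\le q$, so $a_j(P)\le\alpha'<\alpha$. The indices in question then lie outside $S(X)$.

*Step 2. Call $P$ $j$-stationary if it is the first member of a limit pair satisfying the hypothesis of (ii). Then $a_j$ takes finitely many values on the $j$-stationary points, and there are finitely many $m$-stationary points.*

Let $P$ and $\tilde P$ be $j$-stationary, and suppose that $e(P)$ and $e(\tilde P)$ order the indices in the same way, ties included. The set $J=\{i:e_i(P)\le a_j(P)\}$ is then the same for both points. As there are finitely many orderings, it suffices to show that their residuals agree on $J$.

Suppose not, and put $X=\tilde P-P$. Then $S(X)$ meets $J$, so $S_0(P,X)=S_0(\tilde P,X)\subset J$. On this set, $e_i(P)$ has a constant value $\beta$ and $e_i(\tilde P)$ a constant value $\tilde\beta$. By (ii), we may replace $P'$ with $P$ in (8), which gives $\tilde\beta=\beta+\|X\|_v^2>\beta$. Exchanging the two points gives $\beta>\tilde\beta$, a contradiction.

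*Step 3. Each sequence $a_j(P_k)$ converges.*

Assume this for all $l<j$, and suppose that $\liminf a_j(P_k)<c<\limsup a_j(P_k)$. For infinitely many $k$ we have $a_j(P_k)\le c<a_j(P_{k+1})$. These indices yield a limit pair with $a_l(P)=a_l(P')$ for $l<j$ and $a_j(P)\le c\le a_j(P')$. By (i), $P$ is $j$-stationary and $a_j(P)=c$. Since $c$ ranges over an interval, this contradicts Step 2.

By Step 3 and (ii) with $j=m$, every limit pair has $P'=P$ and $P$ is $m$-stationary. Thus $P_{k+1}-P_k\to0$, and the bounded sequence $P_k$ has finitely many cluster points. It therefore converges. ∎

The exceptional values of $E$ are the squared Chebyshev errors of the subsets of the data. They form the finite set

$$\mathcal C=\Big\{\inf_P\max_{i\in I}e_i(P)\ :\ \emptyset\ne I\subset\{1,\dots,m\}\Big\}.$$

**Theorem 1.** *For all data and every $E\in(0,E_{\rm uw})$, the following statements hold.*

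- *(a) Problem (2) has a maximizer. Every maximizer has positive weights and solves (3) with some $\mu\in(0,\infty)$.*
- *(b) For every $P_0\in\Omega$, the entropy $H(w^k)$ is nondecreasing, and $P_k\to\bar P$, $w^k\to\bar w$, $\mu_k\to\bar\mu\in(0,\infty]$. The pair $(\bar P,\bar w)$ satisfies (3a) and the constraints of (2).*
- *(c) If $E\notin\mathcal C$, then $\bar\mu<\infty$. Whenever $\bar\mu<\infty$, the limit solves (3), and the convergence is R-linear if that solution is nondegenerate.*

*Proof.* We begin with (a). Relax the constraint in (2) to $w\cdot e(P)\le E$. By (4), any feasible pair remains feasible when $P$ is replaced by a solution of (3a) in $\mathcal K$. The relaxed problem therefore has a maximizer, by compactness. Let $(P,w)$ be any such maximizer.

No $P'$ satisfies $w\cdot e(P')<E$, since then $P'\in\Omega$ and (5) would give $h(P')>H(w)$. Hence $w\cdot e(P)=E$ and (3a) holds. In particular, the relaxed problem and (2) have the same maximizers.

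Suppose that $P\notin\Omega$. Then $w$ is supported in $J=\{i:e_i(P)=E\}$, and by maximality it is uniform on $J$. Since $u\cdot e(P)>E$, there is an index $l\notin J$. Choose $j\in J$ and $X$ with $b_jX=-r_j(P)$. Put

$$v=(1-\varepsilon)w+\varepsilon\mathbf 1_j,\qquad C=\|X\|_w^2+E,\qquad t=\varepsilon E/C.$$

By (4),

$$v\cdot e(P+tX)=(1-\varepsilon)\big(E+t^2\|X\|_w^2\big)+\varepsilon(1-t)^2E\le E-2\varepsilon tE+Ct^2=E-\frac{\varepsilon^2E^2}{C}.$$

As $w$ is uniform on $J$, we have $H(v)=H(w)-O(\varepsilon^2)$. Now let $v'=(1-\eta)v+\eta\mathbf 1_l$ with $\eta=c\varepsilon^2$. For a sufficiently small fixed $c>0$, the pair $(P+tX,v')$ satisfies the relaxed constraint for all small $\varepsilon$. But

$$H(v')\ge(1-\eta)H(v)+\eta\log\frac1\eta\ge H(w)-O(\varepsilon^2)+c\varepsilon^2\log\frac1{c\varepsilon^2}>H(w)$$

for small $\varepsilon$, a contradiction.

So $P\in\Omega$, and (5) gives $D(w\|w(P))=h(P)-H(w)\le0$. Thus $w=w(P)$, which proves (a).

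We turn to (b) and (c). From (4) and (5),

$$h(P_{k+1})-h(P_k)=D(w^k\|w^{k+1})+\mu_{k+1}\|P_{k+1}-P_k\|_{w^k}^2.\tag{9}$$

Therefore $h(P_k)$ increases to a limit $H_\infty\le\log m$. By (1),

$$\sum_k\|w^{k+1}-w^k\|_1^2\le2\log m.\tag{10}$$

*Case 1: the sequence $P_k$ has a cluster point $\bar P\in\Omega$.* Here we follow the scheme of [8]. The function $h$ is analytic and $h(\bar P)=H_\infty$. The Łojasiewicz inequality [13] provides a closed ball $U\subset\Omega$ centred at $\bar P$, an exponent $\vartheta\in[\frac12,1)$ and a constant $c_1>0$ such that

$$|h(\bar P)-h(P)|^\vartheta\le c_1\|\nabla h(P)\|\qquad(P\in U).$$

Put $g_k=H_\infty-h(P_k)\ge0$. Both $U$ and $T(U)$ are compact subsets of $\Omega$. Hence (9) and (6) give constants $c_2,c_3>0$ such that, whenever $P_k\in U$,

$$g_k-g_{k+1}\ge c_2\|P_{k+1}-P_k\|^2,\qquad\|\nabla h(P_k)\|\le c_3\|P_{k+1}-P_k\|.$$

For $g_k>0$, concavity gives $g_k^{1-\vartheta}-g_{k+1}^{1-\vartheta}\ge(1-\vartheta)g_k^{-\vartheta}(g_k-g_{k+1})$. Combining these estimates,

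$$\|P_{k+1}-P_k\|\le c_4\big(g_k^{1-\vartheta}-g_{k+1}^{1-\vartheta}\big)\qquad(P_k\in U).\tag{11}$$

This also holds when $g_k=0$, because then $P_{k+1}=P_k$.

Choose $k_0$ such that $\|P_{k_0}-\bar P\|+c_4g_{k_0}^{1-\vartheta}$ is smaller than the radius of $U$. Summing (11) shows inductively that all later iterates stay in $U$ and that their increments are summable. Thus $P_k\to\bar P$. By continuity, $\mu_k$ and $w^k$ converge and the limit solves (3).

If the limit is nondegenerate, Taylor's formula allows $\vartheta=\frac12$. Then $g_k-g_{k+1}\ge c_5g_k$ with $c_5>0$, and $\|P_k-\bar P\|\le c_4\sqrt{g_k}$, for all large $k$. So $P_k$ converges R-linearly, and so do $\mu_k$ and $w^k$.

*Case 2: no cluster point lies in $\Omega$.* If a subsequence of $\mu_k$ were bounded, passing to the limit in (3b) would give a cluster point in $\Omega$, by Lemma 1. Hence $\mu_k\to\infty$, and Lemma 3 gives $P_k\to\bar P\notin\Omega$.

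Let $\bar w$ be a cluster point of $w^k$, with support $I$. The pair $(\bar P,\bar w)$ satisfies (3a) and $\bar w\cdot e(\bar P)=E$. Since all $e_i(\bar P)\ge E$, equality holds for $i\in I$. By (4), every $P$ satisfies $\max_{i\in I}e_i(P)\ge\bar w\cdot e(P)\ge E$. Therefore $E\in\mathcal C$.

It remains to prove that $w^k$ converges. For every cluster point $\bar w$, (4) and (5) give

$$D(\bar w\|w^k)=h(P_k)-H_\infty+\mu_k\|P_k-\bar P\|_{\bar w}^2.\tag{12}$$

Let $\bar w$ and $\bar w'$ be cluster points with the same support. Along a subsequence with $w^k\to\bar w$, identity (12) gives $\mu_k\|P_k-\bar P\|_{\bar w}^2\to0$. The seminorms $\|\cdot\|_{\bar w}$ and $\|\cdot\|_{\bar w'}$ are equivalent. So (12), applied to $\bar w'$, gives $D(\bar w'\|w^k)\to0$ along the same subsequence, whence $\bar w'=\bar w$.

There are thus finitely many cluster points. Since $w^{k+1}-w^k\to0$ by (10), the sequence converges. ∎

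By (10), the stopping test $\|w^{k+1}-w^k\|_1\le\varepsilon$ is met for some $k\le2\varepsilon^{-2}\log m$, regardless of $B$, $Q$ and $E$.

### 3.2. Uniqueness and linear convergence for almost all data

Uniqueness of the maximizer requires some condition on the sites. For instance, when a constant is fitted to two distinct values, their midpoint is not in $\Omega$, so by symmetry the maximizers come in pairs. We shall use the condition

**(N)** *the range of $B$ contains no vector $\mathbf 1_i\pm\mathbf 1_j$ with $i\neq j$.*

It holds, in particular, if $B$ retains rank $n$ after any two rows are deleted.

We need some facts about *definable* sets and maps, namely those described by first-order formulas in $+$, $\times$, $<$, $\exp$ and real constants. They follow from Wilkie's theorem [14] and the theory of o-minimal structures [15].

- **(O1)** Discrete definable sets are finite, and so are definable null subsets of $\mathbb R$.
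- **(O2)** A definable subset of $\mathbb R^N$ has dimension less than $N$ if and only if it has empty interior, and if and only if it is null. Dimension is additive under products, does not increase under definable maps, and is preserved by definable maps with finite fibres.
- **(O3)** A definable function on an open set is differentiable outside a definable null set.

**Theorem 2.** *Fix $B$. For Lebesgue almost every $Q$ there is a finite set $\mathcal E$ such that the following statements hold for $E\in(0,E_{\rm uw})\setminus\mathcal E$.*

- *(a) System (3) has finitely many solutions, all nondegenerate.*
- *(b) From every $P_0\in\Omega$, the iteration converges R-linearly to one of them. At every maximizer of (2), $\rho<1$.*
- *(c) Under (N), the maximizer is unique, and the corresponding $P(E)$, $\mu(E)$, $w(E)$ are analytic on $(0,E_{\rm uw})\setminus\mathcal E$.*

*Proof.* Regard $(Q,E)$ as a point of the open set $\{0<E<E_{\rm uw}(Q)\}\subset\mathbb R^{ms+1}$. To a solution of (3), associate the matrices $x$ and $y=\psi(x)$ with rows

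$$x_i=\sqrt{2\mu}\,r_i,\qquad y_i=\exp(-|x_i|^2/2)\,x_i.$$

Equation (3a) says that $y$ belongs to $\mathcal N=\{y:B^\top y=0\}$, a space of dimension $(m-n)s$. The function $\xi\exp(-\xi^2/2)$ increases on $[0,1]$ to $\eta_0=\exp(-1/2)$ and then decreases to zero. Hence $\psi$ has finite fibres.

*Step 1. If $\mathcal Z\subset\mathcal N$ is definable and has empty interior in $\mathcal N$, then for almost every $(Q,E)$ no solution has $y\in\mathcal Z$.*

We have $Q=BP-x/\sqrt{2\mu}$, and (3b) expresses $E$ through $x$ and $\mu$. The parameters in question therefore lie in a definable image of $\psi^{-1}(\mathcal Z)\times\mathbb R^{n\times s}\times(0,\infty)$. By (O2), this image has dimension less than $(m-n)s+ns+1=ms+1$.

*Step 2. For almost every $(Q,E)$, all solutions are nondegenerate.*

The set of $y\in\mathcal N$ having a row of length $\eta_0$ meets each ray from the origin in finitely many points, so it has empty interior. By Step 1, it suffices to consider solutions in the open set where $\mu>0$ and all $|x_i|\ne1$. There $\psi'(x)$ is invertible, since its blocks are $\exp(-|x_i|^2/2)(I-x_i^\top x_i)$.

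The solutions are the zeros of $\Gamma=(\nabla_P\Psi,\partial_\mu\Psi)$, and

$$\nabla_P\Psi=-\sqrt{2\mu}\,Z^{-1}B^\top\psi(x).$$

At a zero, the derivative of this expression with respect to $Q$ is onto, because $B^\top$ is onto and $\psi'(x)$ is invertible. Furthermore, $\nabla_P\Psi$ does not depend on $E$, whereas $\partial_E\partial_\mu\Psi=1$. Thus $0$ is a regular value of $\Gamma$ as a function of $(P,\mu,Q,E)$. Sard's theorem, applied to the projection of the manifold $\Gamma^{-1}(0)$ onto $(Q,E)$, proves the claim.

*Step 3. For almost every $(Q,E)$, all maximizers have the same $\mu$ and the same $y$.*

The optimal value $H_{\max}(Q,E)$ is definable, so it is differentiable almost everywhere. Let $P$ be a maximizer at a point of differentiability. With $P$ fixed, $h(P)$ is a smooth function of the nearby parameters. It lies below $H_{\max}$ and touches it at that point, so their gradients agree:

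$$\partial_EH_{\max}=\mu,\qquad\nabla_{Q_i}H_{\max}=2\mu w_ir_i=\sqrt{2\mu}\,y_i/Z.$$

(The first relation, along a branch of solutions, appears in [2].) Since $Z=\exp(H_{\max}-\mu E)$, these formulas determine $\mu$ and $y$.

*Step 4. Under (N), the maximizer is unique for almost every $(Q,E)$.*

Two maximizers $P\neq P'$ with the same $\mu$ and $y$ give $x-x'=\sqrt{2\mu}\,B(P-P')$, which is nonzero and orthogonal to $y$. Hence $y$ belongs to the definable set

$$\mathcal Z=\{y\in\mathcal N:\ \psi(x)=\psi(x')=y\ \text{ and }\ \langle x-x',y\rangle=0\ \text{ for some }x\ne x'\}.$$

By Steps 1 and 3, it suffices to show that $\mathcal Z$ has empty interior.

Under (N), the linear forms $z_i\pm z_j$, $i\ne j$, are nonzero on $\{z\in\mathbb R^m:B^\top z=0\}$. So none of the polynomials $|y_i|^2-|y_j|^2$ vanishes identically on $\mathcal N$, and the matrices whose rows have pairwise distinct lengths are dense in $\mathcal N$. Fix such a matrix $y$. We show that $ty\in\mathcal Z$ for at most countably many $t>0$.

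For $0<\eta<\eta_0$, let $d(\eta)>0$ be the difference between the two positive roots of $\xi\exp(-\xi^2/2)=\eta$. This function is analytic, and $d'(\eta)\to-\infty$ as $\eta\uparrow\eta_0$.

Suppose that $ty\in\mathcal Z$, with corresponding $x\ne x'$, and let $J=\{i:x_i\ne x_i'\}$. For $i\in J$ we have $0<t|y_i|<\eta_0$ and $x_i-x_i'=\sigma_i\,d(t|y_i|)\,y_i/|y_i|$, with $\sigma_i=\pm1$. The orthogonality condition becomes

$$\sum_{i\in J}\sigma_i\,|y_i|\,d(t|y_i|)=0.$$

For fixed $J$ and fixed signs, the left side is analytic for $0<t<\eta_0/\max_{i\in J}|y_i|$. At the right endpoint exactly one term has an unbounded derivative. The function is therefore not identically zero, and it has at most countably many zeros. There are finitely many choices of $J$ and of signs, so $y$ is not an interior point of $\mathcal Z$. By density, $\mathcal Z$ has empty interior.

*Conclusion.* The parameters at which the property in Step 2 fails, or under (N) the one in Step 4, form a definable null set. By Fubini's theorem and (O1), its section at almost every $Q$ is finite. Let $\mathcal E$ be the union of this section with $\mathcal C$.

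Nondegenerate solutions are isolated, so (O1) gives (a). Theorem 1 and Lemma 2 give (b). Under (N), the unique maximizer is a definable function of $E$. By (O3) and (O1), it is continuous outside a finite set, which we add to $\mathcal E$. A continuous branch of nondegenerate solutions is analytic by the implicit function theorem, and (c) follows. ∎

### 3.3. An explicit interval of global optimality

We return to arbitrary data and define

$$M=\max_ie_i(P^*),\qquad V=\frac1m\sum_i\big(e_i(P^*)-E_{\rm uw}\big)^2,\qquad\kappa=m\max_i\,b_i(B^\top B)^{-1}b_i^\top.$$

All three quantities are available from the OLS fit. The hypothesis of [1, Theorem 1] is precisely $V>0$. By the Cauchy–Schwarz inequality, $|b_iX|\le\sqrt\kappa\,\|X\|_u$ for every $X$.

**Theorem 3.** *Assume $V>0$, and let $E=E_{\rm uw}-\tau$ with*

$$0<\tau\le\delta:=\frac1{16}\min\Big\{\frac VM,\sqrt{\frac V\kappa}\Big\}.$$

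- *(a) System (3) has exactly one solution satisfying*
$$\max_i|b_i(P-P^*)|<\frac{\sqrt M}7,\qquad\mu<\frac3{16M}.\tag{13}$$
*This solution is the unique maximizer of (2), is analytic in $E$, and has $\mu<3\tau/V$.*
- *(b) The iteration started from uniform weights is well defined and converges to this solution, at which $\rho\le8\tau M/V\le\frac12$.*

*Proof.* Note that $\delta<E_{\rm uw}$, since $V\le ME_{\rm uw}$. After rescaling $Q$ we may assume $M=1$. Write $r^*=r(P^*)$, $e^*=e(P^*)$, $\theta=\tau/V$ and $\varepsilon=\tau/\sqrt V$. Then

$$\theta\le\tfrac1{16},\qquad\varepsilon\le\tfrac1{16}\min\{\sqrt V,\kappa^{-1/2}\}.$$

Let $\mathcal W$ be the set of positive weights with $D(w\|u)=\log m-H(w)\le\varepsilon^2$.

*Step 1: the weights.* The positive weights $v_i=\frac1m\big(1-\theta(e_i^*-E_{\rm uw})\big)$ satisfy $v\cdot e^*=E$. By (1), $D(v\|u)\le\theta^2V=\varepsilon^2$. Since $e^*$ is not constant, $P^*\in\Omega$, and (5) gives $h(P^*)\ge H(v)$. By Theorem 1, the weights of every maximizer lie in $\mathcal W$, as do those of every iterate generated from $P_0=P^*$.

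*Step 2: the control points.* Let $w\in\mathcal W$, $P=L(w)$ and $X=P-P^*$. By (1), $\sum_i(\sqrt{w_i}-\sqrt{u_i})^2\le\varepsilon^2$. The triangle inequality then gives

$$\|X\|_u\le\|X\|_w+\varepsilon\max_i|b_iX|\le\|X\|_w+\tfrac1{16}\|X\|_u,$$

so $\|X\|_u\le\frac{16}{15}\|X\|_w$. Now use the normal equations for $w$ and for $u$, the factorization $u_i-w_i=(\sqrt{u_i}-\sqrt{w_i})(\sqrt{u_i}+\sqrt{w_i})$, and $|r_i^*|\le1$:

$$\|X\|_w^2=\sum_i(u_i-w_i)\langle r_i^*,b_iX\rangle\le\varepsilon\big(\|X\|_u+\|X\|_w\big)\le\tfrac{31}{15}\,\varepsilon\|X\|_w.$$

Hence $\|X\|_u\le\frac{496}{225}\varepsilon<\frac{16}7\varepsilon$. It follows that $\max_i|b_iX|<\frac17$ and $\|X\|_u<\frac17\sqrt V$. Since $|e_i(P)-e_i^*|\le\frac{15}7|b_iX|$, we obtain

$$\max_ie_i(P)<\big(\tfrac87\big)^2<\tfrac43,\qquad\sqrt{\operatorname{Var}_u(e(P))}\ge\big(1-\tfrac{15}{49}\big)\sqrt V>\tfrac23\sqrt V.\tag{14}$$

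*Step 3: the multiplier.* Suppose in addition that $P\in\Omega$ and $w(P)\in\mathcal W$. Let $p(t)$ denote the weights (3c) at $P$ with multiplier $t$. For $0\le t\le3\theta$, (14) gives $p_i(t)\ge u_i\exp(-1/4)\ge\frac34u_i$. Consequently,

$$\frac d{dt}D(p(t)\|u)=t\operatorname{Var}_{p(t)}(e(P))\ge\frac34\,t\operatorname{Var}_u(e(P))\ge\frac{tV}3 .$$

The derivative remains nonnegative for larger $t$. If $\mu(P)\ge3\theta$, integration would give $D(w(P)\|u)\ge\frac32\varepsilon^2$, which is impossible. Thus $\mu(P)<3\theta\le\frac3{16}$.

Steps 1–3 show that the multipliers of the iteration are bounded. By Theorem 1, its limit solves (3), and the limit weights lie in $\mathcal W$. Steps 2 and 3 then show that this limit, and every maximizer, satisfies (13) and $\mu<3\theta$.

*Step 4: uniqueness.* The region defined by (13) and $\mu>0$ is a product of convex sets, and on it $2\mu e_i<\frac12$. The function $r\mapsto\exp(-\mu|r|^2)$ has a negative definite Hessian where $2\mu|r|^2<1$. Therefore $Z$, and hence $\Psi$, is strictly concave in $P$ on this region. Also, $\Psi$ is convex in $\mu$. Two solutions in the region with $P\ne P'$ would satisfy

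$$\Psi(P',\mu')\le\Psi(P',\mu)<\Psi(P,\mu)\le\Psi(P,\mu')<\Psi(P',\mu'),$$

which is impossible. So the limit of the iteration and all maximizers coincide.

Lemma 2 and (14) give $\rho\le2\cdot3\theta\cdot\frac43=8\theta\le\frac12$. By the Hessian formula in the proof of that lemma, the solution is nondegenerate. The analytic branch through it stays locally in the open region (13), where it must coincide with the maximizer. This proves analyticity. ∎

## 4. Illustrative examples

### 4.1. An exceptional value of the mean squared error

We show that the set $\mathcal C$ cannot be omitted from Theorem 1(c), even when the iteration starts from uniform weights. Fit a constant to $Q=(-1,-1,1,5)^\top$, so that $P^*=1$ and $E_{\rm uw}=6$. Take $E=1\in\mathcal C$.

Every $P\in(0,1]$ lies in $\Omega$. The constraint $\sum_iw_i(e_i-1)=0$ implies $2w_1(2+P)<w_3(2-P)$. Therefore

$$\exp(-4\mu P)=\frac{w_1}{w_3}<\frac{2-P}{2(2+P)}\le\frac12\exp(-P),\qquad\text{so that}\qquad\mu>\frac14+\frac{\log2}{4P}.$$

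Since $e_4-e_3\ge16$, we get $w_4<\exp(-16\mu)<\exp(-4)\,2^{-4/P}<\exp(-4)\,P^4$. Expanding the constraint and using $T(P)=\sum_iw_iQ_i$ gives

$$T(P)=\frac P2+\frac{12\,w_4}P\in\Big(\frac P2,\frac{3P}4\Big).$$

Starting from $P_0=P^*$, we thus have $P_k\to0$ and $w^k\to(\frac14,\frac14,\frac12,0)$, while $\mu_k\to\infty$ at a geometric rate.

### 4.2. Sharpness of the interval of global optimality

Fit a straight line to the following points $(t,Q)$, where $q\ge1$:

- $q$ copies each of $(1/q,1)$ and $(-1/q,-1)$;
- the two points $(1,-1)$ and $(-1,1)$;
- at least $2q+2$ copies of $(0,0)$.

The zero line solves the normal equations whenever the $2q+2$ nonzero data have equal weights. It is therefore the OLS fit, and the iteration started from uniform weights stays there for every $E$. With $p=(2q+2)/m\le\frac12$, we have

$$E_{\rm uw}=p,\qquad M=1,\qquad V=p(1-p),\qquad\kappa=1+\frac m{2+2/q}\le m-2.$$

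The weights of this solution give total mass $E=p-\tau$ to the nonzero data. Hence

$$\log m-H(w)=E\log\frac Ep+(1-E)\log\frac{1-E}{1-p}\ge\frac{\tau^2}{2V}.$$

The inequality holds because the middle expression vanishes at $E=p$ together with its derivative, and its second derivative is at least $1/V$ on $(0,p]$.

On the other hand, the line $Q=qt$ interpolates $m-2$ points. By (5), the optimal entropy exceeds $\log(m-2)\ge\log m-2/\kappa$. So the iteration misses the maximizer as soon as $\tau\ge2\sqrt{V/\kappa}$. For $m=4q+4$ and $q\ge2$, this happens throughout the interval $(2q+1)^{-1/2}\le\tau<\frac12$.

Moreover, $E>0$ requires $\tau<p\le2V/M$. On this whole family, the conclusions of Theorem 3 therefore cannot extend beyond $\tau=32\,\delta$.

## 5. Conclusions

The MEWLS system is solvable for every reduction of the mean squared error. Its Gauss–Seidel iteration needs no accurate initial guess: any spline with one squared residual below $E$ produces convergent control points and weights, and the limit solves the system for all $E$ outside an explicit finite set. For almost all data and all but finitely many $E$, the rate is linear and, under (N), the optimal fit is unique and analytic in $E$.

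The limit of the iteration need not be the global maximizer. Theorem 3 guarantees that it is on a computable interval, and Section 4.2 shows that in general this interval can be enlarged by at most a constant factor. It remains open to find conditions on the outliers under which the iteration reaches the maximizer for much smaller values of $E$.

## References

[1] P. Amodio, L. Brugnano, F. Iavernaro, On the use of the principle of maximum entropy to improve the robustness of bivariate spline least-squares approximation, *Math. Comput. Simulation* 240 (2026) 698–712; arXiv:2503.00942.

[2] D. Giordano, F. Iavernaro, Maximal-entropy driven determination of weights in least-square approximation, *Math. Methods Appl. Sci.* 44 (2021); arXiv:2007.09429.

[3] L. Brugnano, D. Giordano, F. Iavernaro, G. Rubino, An entropy-based approach for a robust least squares spline approximation, *J. Comput. Appl. Math.* 443 (2024) 115773.

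[4] M. Osama, D. Zachariah, P. Stoica, Robust risk minimization for statistical learning, arXiv:1910.01544.

[5] T. Li, A. Beirami, M. Sanjabi, V. Smith, On tilted losses in machine learning: theory and applications, arXiv:2109.06141.

[6] M. Á. Carreira-Perpiñán, Gaussian mean-shift is an EM algorithm, *IEEE Trans. Pattern Anal. Mach. Intell.* 29 (2007) 767–776.

[7] R. Yamasaki, T. Tanaka, Convergence analysis of mean shift, arXiv:2305.08463.

[8] P.-A. Absil, R. Mahony, B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, *SIAM J. Optim.* 16 (2005) 531–547.

[9] A. Ben-Tal, M. Teboulle, A geometric property of the least squares solution of linear equations, *Linear Algebra Appl.* 139 (1990) 165–170.

[10] C. Giannelli, S. Imperatore, L. M. Kreusser, E. Loayza-Romero, F. Mohammadi, N. Villamizar, A general formulation of reweighted least squares fitting, *Math. Comput. Simulation* 225 (2024) 52–65.

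[11] I. Csiszár, I-divergence geometry of probability distributions and minimization problems, *Ann. Probab.* 3 (1975) 146–158.

[12] S. A. Vavasis, Y. Ye, A primal-dual interior point method whose running time depends only on the constraint matrix, *Math. Program.* 74 (1996) 79–120.

[13] S. Łojasiewicz, *Ensembles semi-analytiques*, IHES notes, 1965.

[14] A. J. Wilkie, Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function, *J. Amer. Math. Soc.* 9 (1996) 1051–1094.

[15] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.
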